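\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amsthm, amssymb, dsfont}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}

\begin{document}
\title{A Short Proof of the Dual-Domain Exponent of\\ Maximum Mutual Information Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the dual-domain random coding bound of Moeini and Guill\'en i F\`abregas for maximum mutual information (MMI) decoding of constant-composition codes over finite-alphabet memoryless channels. The channel law is bounded pointwise by a power of the MMI metric times a product function of the output. Gallager's argument then gives the maximum likelihood exponent directly, with an explicit polynomial prefactor and no optimization problem to solve. The same argument proves their joint source-channel bound for the generalized MMI decoder, where the source is finite and memoryless and the message classes are unions of type classes.
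\end{abstract}

\section{Introduction}

An ensemble of codes of length $n$ and rate $R$ achieves the error exponent $E$ if its average error probability $\bar{p}_e$ satisfies
\begin{align}
    \liminf_{n\to\infty} -\frac{1}{n}\log \bar{p}_e \geq E.
\end{align}

For constant-composition codes over a discrete memoryless channel (DMC), the exponent of maximum likelihood (ML) decoding can be reached without knowing the channel. Csisz\'ar and K\"orner \cite[Theorem~10.2]{ck} proved this for Goppa's maximum mutual information (MMI) decoder \cite{goppa}; see also \cite{gallager_fixed}. Their exponent is in primal form, a minimum over joint distributions. Its dual form is a maximum over auxiliary parameters, in the style of Gallager \cite[Section~5.6]{gallager} and Poltyrev \cite{poltyrev}, and can be found in \cite[Eq.~(53)]{smg}.

We know of three routes to the dual form for MMI decoding. The first derives the primal form by estimating conditional type classes and then converts it by a duality argument. The second compares a universal decoder with the ML decoder, as in Ziv \cite{ziv}, Feder and Lapidoth \cite{fl}, Merhav \cite{merhav} and, recently, Elkayam and Feder \cite{ef}. The comparison is short, but it uses the size of conditional type classes to identify the MMI metric, and the ML bound must still be proved afterwards. The third is the direct derivation of Moeini and Guill\'en i F\`abregas \cite{mg}, which also covers joint source-channel coding. It starts from the random coding union bound, obtains an exponent involving an auxiliary backward channel, rewrites it by a variational identity, and solves a convex program to recover the ML expression.

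This paper proves both theorems of \cite{mg} by bounding the channel in terms of the metric. Writing $q$ for the exponential of $n$ times the empirical mutual information, we show that codewords satisfy
\begin{align*}
    W^n(\bs{y}|\bs{x}) \leq \big[f^n(\bs{y})\, q(\bs{x},\bs{y})\big]^{1+\rho},
\end{align*}
where $f$ is the inner sum of the dual expression. Viewed as an unnormalized channel, the right-hand side has MMI decoding as its exact ML rule, so Gallager's argument applies to it. The factor $f^n$ gives the exponent in its final form, and $q$ contributes only a polynomial. We need no pairwise error probability, no size estimate for conditional type classes, no intermediate exponent and no convex optimization.

The ingredients are known. The backward channel $U$ below is the optimizer found in \cite{mg}, of a form that goes back to Arimoto \cite{arimoto}, and \eqref{eq-gibbs} is also used in \cite{mg}. The pointwise bound is a sequence-level form of the easy half of the primal-dual equivalence. The estimate of the mean of $q$ is a bound on Shtarkov's sum \cite{shtarkov}. We prove it by the grouping argument of Lomnitz and Feder \cite{lf}, and estimates of this kind also appear in \cite{merhav,ef,mg}. Our contribution is to replace the channel by the dominating kernel at the outset, which makes the other steps unnecessary. We are not aware of an earlier proof that does so.

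\section{Notations}

All alphabets are finite, logarithms are natural, and sequences are written in boldface. A superscript $n$ denotes a product extension, as in $f^n(\bs{y})=\prod_{\ell=1}^n f(y_\ell)$ and $U^n(\bs{x}|\bs{y})=\prod_{\ell=1}^n U(x_\ell|y_\ell)$. The relation $a_n\,\dot{\leq}\,b_n$ means $a_n\leq e^{o(n)}b_n$.

Types, joint types and conditional types are denoted by $\hat{P}_{\bs{x}}$, $\hat{P}_{\bs{xy}}$ and $\hat{P}_{\bs{x}|\bs{y}}$. Following \cite{mg}, we abbreviate
\begin{align*}
    \hat{P}_{\bs{x}}(\bs{x})=\prod_{\ell=1}^n \hat{P}_{\bs{x}}(x_\ell),\qquad
    \hat{P}_{\bs{x}|\bs{y}}(\bs{x}|\bs{y})=\prod_{\ell=1}^n \hat{P}_{\bs{x}|\bs{y}}(x_\ell|y_\ell),
\end{align*}
so that $\hat{P}_{\bs{x}}(\bs{x})=e^{-nH(\hat{P}_{\bs{x}})}$. Let $\mcl{P}_n(\mcl{X})$ be the set of types of length $n$, and let $\mcl{T}^n(Q)$ be the class of sequences of type $Q\in\mcl{P}_n(\mcl{X})$.

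We use three textbook facts, valid on every finite alphabet. The first two are \cite[Lemmas~2.2 and~2.3]{ck}:
\begin{gather}
    |\mcl{P}_n(\mcl{X})| \leq (n+1)^{|\mcl{X}|}, \label{eq-count}\\
    (n+1)^{-|\mcl{X}|} \leq |\mcl{T}^n(Q)|\, e^{-nH(Q)} \leq 1. \label{eq-size}
\end{gather}
The third is that every conditional distribution $U$ satisfies
\begin{align}
    U^n(\bs{x}|\bs{y}) \leq \hat{P}_{\bs{x}|\bs{y}}(\bs{x}|\bs{y}). \label{eq-gibbs}
\end{align}
This is the non-negativity of relative entropy, since the left side divided by the right side is $\exp(-nD(\hat{P}_{\bs{x}|\bs{y}}\|U|\hat{P}_{\bs{y}}))$.

\section{Channel Coding}

One of $M=e^{nR}$ equiprobable messages is sent over a DMC $W$ from $\mcl{X}$ to $\mcl{Y}$. The codewords $\bs{X}(1),\ldots,\bs{X}(M)$ are independent and uniform on $\mcl{T}^n(Q_X)$, where $Q_X\in\mcl{P}_n(\mcl{X})$. On receiving $\bs{y}$, the MMI decoder outputs a message whose codeword maximizes
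\begin{align}
    q(\bs{x},\bs{y}) \triangleq e^{nI(\hat{P}_{\bs{xy}})}
    = \frac{\hat{P}_{\bs{x}|\bs{y}}(\bs{x}|\bs{y})}{\hat{P}_{\bs{x}}(\bs{x})}. \label{eq-metric}
\end{align}
Ties may be broken in any way, or counted as errors. Let $\bar{p}_e^{\,\mathrm{mmi}}$ be the error probability averaged over the ensemble.

For $\rho\in[0,1]$ and $r:\mcl{X}\to\mathbb{R}$, put $\phi_r=\sum_x Q_X(x)r(x)$ and
\begin{align}
    f(y) \triangleq \sum_x Q_X(x) W(y|x)^{\frac{1}{1+\rho}} e^{r(x)-\phi_r}. \label{eq-f}
\end{align}
The constant-composition Gallager function of ML decoding is
\begin{align}
    E_0^{\mathrm{ml}}(Q_X,\rho) \triangleq \sup_{r(\cdot)}\, -\log \sum_y f(y)^{1+\rho}. \label{eq-e0}
\end{align}
The following is \cite[Theorem~1]{mg}, with the explicit constant $K_n\triangleq(n+1)^{|\mcl{X}|+|\mcl{X}||\mcl{Y}|}$.

\begin{theorem}\label{thm-cc}
    For every DMC $W$, all $n$ and $M$, every $Q_X\in\mcl{P}_n(\mcl{X})$ and every $\rho\in[0,1]$,
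    \begin{align}
        \bar{p}_e^{\,\mathrm{mmi}} \leq K_n^{2} \exp\left(-n\left[E_0^{\mathrm{ml}}(Q_X,\rho)-\rho R\right]\right). \label{eq-thm1}
    \end{align}
    In particular,
    \begin{align}
        \bar{p}_e^{\,\mathrm{mmi}} \,\,\dot{\leq}\,\, \min_{0\leq\rho\leq1}\exp\left(-n\left[E_0^{\mathrm{ml}}(Q_X,\rho)-\rho R\right]\right).
    \end{align}
\end{theorem}

\begin{proof}
    Fix $\rho$ and $r$.

    \emph{The metric dominates the channel.}
    Write the summand in \eqref{eq-f} as $f(y)U(x|y)$, where $U(\cdot|y)$ is a distribution on $\mcl{X}$, chosen arbitrarily if $f(y)=0$. Every $\bs{x}\in\mcl{T}^n(Q_X)$ has $\sum_\ell r(x_\ell)=n\phi_r$, so multiplying over the coordinates gives
    \begin{align*}
        \hat{P}_{\bs{x}}(\bs{x})\, W^n(\bs{y}|\bs{x})^{\frac{1}{1+\rho}} = f^n(\bs{y})\, U^n(\bs{x}|\bs{y}).
    \end{align*}
    By \eqref{eq-gibbs} and \eqref{eq-metric},
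    \begin{align}
        W^n(\bs{y}|\bs{x}) \leq \big[f^n(\bs{y})\, q(\bs{x},\bs{y})\big]^{1+\rho}. \label{eq-dom}
    \end{align}

    \emph{The metric has polynomial mean.}
    For fixed $\bs{y}$ and $\bs{X}$ uniform on $\mcl{T}^n(Q_X)$,
    \begin{align}
        \mathbb{E}[q(\bs{X},\bs{y})]
        = \frac{\sum_{\bs{x}\in\mcl{T}^n(Q_X)}\hat{P}_{\bs{x}|\bs{y}}(\bs{x}|\bs{y})}{|\mcl{T}^n(Q_X)|\,e^{-nH(Q_X)}}
        \leq K_n. \label{eq-mean}
    \end{align}
    Indeed, the terms with a given joint type are probabilities of distinct sequences under one distribution on $\mcl{X}^n$, so they sum to at most one. The numerator is thus at most $(n+1)^{|\mcl{X}||\mcl{Y}|}$ by \eqref{eq-count}, and the denominator is at least $(n+1)^{-|\mcl{X}|}$ by \eqref{eq-size}.

    \emph{Gallager's argument.}
    For fixed $\bs{y}$, let $q_m=q(\bs{X}(m),\bs{y})$ and $S_m=\sum_{m'\neq m}q_{m'}$. An error on message $m$ requires $q_m\leq S_m$. By the symmetry of the ensemble,
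    \begin{align}
        \bar{p}_e^{\,\mathrm{mmi}}
        &\leq \sum_{\bs{y}} \mathbb{E}\big[W^n(\bs{y}|\bs{X}(1))\,\mathds{1}\{q_1\leq S_1\}\big]\\
        &\leq \sum_{\bs{y}} f^n(\bs{y})^{1+\rho}\;\mathbb{E}\big[q_1S_1^{\rho}\big] \label{eq-g1}\\
        &\leq \Big(\sum_y f(y)^{1+\rho}\Big)^{n} K_n\,(MK_n)^{\rho}. \label{eq-g2}
    \end{align}
    Here \eqref{eq-g1} follows from \eqref{eq-dom}, because $q_1^{1+\rho}\leq q_1S_1^{\rho}$ when $q_1\leq S_1$. For \eqref{eq-g2}, independence and Jensen's inequality give $\mathbb{E}[q_1S_1^\rho]\leq\mathbb{E}[q_1]\,(\mathbb{E}[S_1])^\rho$, and we apply \eqref{eq-mean}. Taking the infimum over $r$ proves \eqref{eq-thm1}.
\end{proof}

The two remarks below are not needed for either theorem.

\begin{remark}
    The proof is barely longer than a proof of the ML bound alone. On outputs of positive probability, ML decoding maximizes $U^n(\bs{x}|\bs{y})/\hat{P}_{\bs{x}}(\bs{x})$. With that metric in place of $q$, \eqref{eq-dom} is an equality and the numerator in \eqref{eq-mean} is at most one. The entire cost of universality is therefore one use of \eqref{eq-gibbs} and one use of \eqref{eq-count}.
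\end{remark}

\begin{remark}
    Since \eqref{eq-dom} is pointwise, it also recovers the known fact \cite[Theorem~10.2]{ck} that one codebook serves all channels, here for the average error probability. We have $S_m^\rho\leq M^\rho(1+S_m/M)$, and the unconditional case of \eqref{eq-gibbs} gives $f^n(\bs{y})^{1+\rho}\leq\big(\sum_y f(y)^{1+\rho}\big)^n\hat{P}_{\bs{y}}(\bs{y})$. Hence each fixed codebook of composition $Q_X$ satisfies \eqref{eq-thm1}, for all $W$ and $\rho$, with $K_n^2$ replaced by
    \begin{align*}
        \Gamma=\frac{1}{M}\sum_{m}\sum_{\bs{y}}\hat{P}_{\bs{y}}(\bs{y})\,q_m\Big(1+\frac{S_m}{M}\Big).
    \end{align*}
    This quantity depends on neither $W$ nor $\rho$. By \eqref{eq-count}, \eqref{eq-size} and \eqref{eq-mean}, its ensemble mean is at most $(n+1)^{|\mcl{Y}|}K_n(1+K_n)$, so some codebook has $\Gamma$ no larger than this.
\end{remark}

\section{Joint Source Channel Coding}

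Now let the message $\bs{v}\in\mcl{V}^k$ come from a memoryless source, with law $P^k(\bs{v})=\prod_{\ell=1}^kP_V(v_\ell)$. As in \cite{mg}, $\mcl{V}^k$ is split into classes $\mcl{A}_k^{(1)},\ldots,\mcl{A}_k^{(N_k)}$, each a union of one or more type classes. The codewords are independent, and $\bs{X}(\bs{v})$ is uniform on $\mcl{T}^n(Q_i)$ when $\bs{v}\in\mcl{A}_k^{(i)}$. Class-based ensembles were analyzed under maximum a posteriori decoding in \cite{tauste}.

Csisz\'ar's generalized MMI decoder \cite{csiszar1980} maximizes $I(\hat{P}_{\bs{X}(\bs{v})\bs{y}})-\frac{k}{n}H(\hat{P}_{\bs{v}})$ over $\bs{v}$. Equivalently, it maximizes
\begin{align}
    q_{\bs{v}} \triangleq \hat{P}_{\bs{v}}(\bs{v})\, q(\bs{X}(\bs{v}),\bs{y}).
\end{align}
Put $L_k\triangleq(k+1)^{|\mcl{V}|}$ and
\begin{align}
    E_{\mathrm{s}}^{(i)}(\rho,P^k)\triangleq(1+\rho)\log\sum_{\bs{v}\in\mcl{A}_k^{(i)}}P^k(\bs{v})^{\frac{1}{1+\rho}}.
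\end{align}

\begin{theorem}\label{thm-jscc}
    For every DMC, every memoryless source, every partition into unions of type classes, all $Q_i\in\mcl{P}_n(\mcl{X})$ and all $\rho_i\in[0,1]$, the generalized MMI decoder satisfies
    \begin{align}
        \bar{p}_e^{\,\mathrm{mmi}} \leq K_n^2L_k^4\sum_{i=1}^{N_k} e^{-nE_0^{\mathrm{ml}}(Q_i,\rho_i)+E_{\mathrm{s}}^{(i)}(\rho_i,P^k)}. \label{eq-thm2}
    \end{align}
\end{theorem}

When $k$ is proportional to $n$ the prefactor is polynomial, so optimizing each $\rho_i$ gives \cite[Theorem~2]{mg}. The condition $|\mcl{T}^n(Q_i)|\geq|\mcl{A}_k^{(i)}|$ imposed there is not needed.

\begin{proof}
    Fix a class $i$ and a function $r$, and write $\rho=\rho_i$. Define $f$ by \eqref{eq-f} with $Q_i$ in place of $Q_X$, and let $Z=\sum_{\bs{v}\in\mcl{A}_k^{(i)}}P^k(\bs{v})^{\frac{1}{1+\rho}}$. If $\bs{v}\in\mcl{A}_k^{(i)}$, the whole type class of $\bs{v}$ lies in $\mcl{A}_k^{(i)}$, and $P^k$ is constant on it. Thus, by \eqref{eq-size},
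    \begin{align*}
        P^k(\bs{v})^{\frac{1}{1+\rho}} \leq \frac{Z}{|\mcl{T}^k(\hat{P}_{\bs{v}})|} \leq L_kZ\,\hat{P}_{\bs{v}}(\bs{v}).
    \end{align*}
    Together with \eqref{eq-dom}, this shows that the metric dominates the joint law:
    \begin{align}
        P^k(\bs{v})\,W^n(\bs{y}|\bs{X}(\bs{v})) \leq \big[L_kZ\,f^n(\bs{y})\,q_{\bs{v}}\big]^{1+\rho}. \label{eq-dom2}
    \end{align}
    Next, \eqref{eq-mean} holds for every composition. Summing over the messages of all classes, we get for each $\bs{y}$
    \begin{align}
        \sum_{\bs{v}\in\mcl{V}^k}\mathbb{E}[q_{\bs{v}}] \leq K_n\sum_{\bs{v}\in\mcl{V}^k}\hat{P}_{\bs{v}}(\bs{v}) \leq K_nL_k, \label{eq-mean2}
    \end{align}
    since there are at most $L_k$ source types and, by \eqref{eq-size}, each contributes at most one to the middle sum.

    An error on $\bs{v}$ requires $q_{\bs{v}}\leq S_{\bs{v}}$, where $S_{\bs{v}}=\sum_{\bar{\bs{v}}\in\mcl{V}^k\setminus\{\bs{v}\}}q_{\bar{\bs{v}}}$ is independent of $q_{\bs{v}}$ for fixed $\bs{y}$. Let $\bar{\varepsilon}_i$ be the probability that the message lies in $\mcl{A}_k^{(i)}$ and is decoded wrongly. Arguing as in \eqref{eq-g1}--\eqref{eq-g2}, now with \eqref{eq-dom2} and \eqref{eq-mean2},
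    \begin{align}
        \bar{\varepsilon}_i
        &\leq (L_kZ)^{1+\rho}\sum_{\bs{y}}f^n(\bs{y})^{1+\rho}\sum_{\bs{v}\in\mcl{A}_k^{(i)}}\mathbb{E}[q_{\bs{v}}]\,(\mathbb{E}[S_{\bs{v}}])^{\rho} \notag\\
        &\leq (K_nL_k^2)^{1+\rho}\,Z^{1+\rho}\Big(\sum_yf(y)^{1+\rho}\Big)^{n}.
    \end{align}
    Since $Z^{1+\rho}=\exp\big(E_{\mathrm{s}}^{(i)}(\rho,P^k)\big)$, taking the infimum over $r$ and summing over $i$ proves \eqref{eq-thm2}.
\end{proof}

\end{document}
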